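# THE PRICE OF MISSPECIFICATION IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

When a regression function is not additive, backfitting estimates its best additive approximation, and the nonadditive remainder enters the fit as extra noise. We determine when this can be avoided. The number of covariates is fixed, their density is bounded away from zero and infinity, and each additive component has a square integrable derivative. For a component of integer Sobolev order $\beta$ we find the exact local asymptotic minimax risk around distributions with a smooth design and Gaussian errors. It is governed by the smoothness assumed, in the covariate of interest, for the conditional density of the other covariates. Below order $\beta$ the whole remainder acts as noise. From order $\beta$ on it costs nothing, even if it is only bounded and measurable. If the remainder is nonzero, every method based on the usual oracle sample is then inefficient. One estimate with two data-driven bandwidths attains both bounds, given only an upper bound for the smoothness orders. For Hölder regression functions of order at most $\beta$ it also attains the minimax rate at all Gaussian noise levels between zero and one. For noiseless data this rate is faster than Stone's exactly when the design is smoother than the component.

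**1. Introduction.** Additive models are seldom believed to be exactly true. They are fitted because their components can be plotted and estimated with one-dimensional accuracy. Their optimality theory, however, takes additivity for granted. Its benchmark is an oracle who knows all components but one, subtracts them from the response and smooths the result against the remaining covariate. In this paper we find the correct benchmark when additivity fails, and we construct a fully data-driven estimate that attains it.

Stone [17] showed that the best additive approximation can be estimated at the one-dimensional rate. For a correct model, Mammen, Linton and Nielsen [13] proved that local linear smooth backfitting has the bias and variance of the oracle. Horowitz, Klemelä and Mammen [9] showed that the minimax constant of Pinsker [16] is attainable as well. This was extended to heteroscedastic errors by Efromovich [4], to complex nuisance components by Wahl [20] and to sparse high-dimensional models by Gregory, Mammen and Wahl [8]. Jirak, Meister and Rohde [10] recently established equivalence with a white noise experiment. These sharp results all assume additivity. Mammen and Park [14] singled out bandwidth choice under misspecification as an important open issue and conjectured that their penalized least squares selector remains reliable. Behind this lies a more basic question: if the model is wrong, is a well chosen bandwidth all that is needed?

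Let $(X^i,Y^i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has a density $p$ on $[0,1]^d$ and $d\ge2$ is fixed. Put $m(x)=E(Y\mid X=x)$, $\varepsilon=Y-m(X)$ and $\sigma^2(x)=E(\varepsilon^2\mid X=x)$. Let $\Pi$ be the orthogonal projection in $L^2(p)$ onto the additive functions, and write

$$m_{\rm add}=\Pi m=m_1(x_1)+\cdots+m_d(x_d),\qquad \int_0^1m_j(u)\,du=0\quad(j\ge2).\tag{1.1}$$

The remainder is $r=m-m_{\rm add}$. The residual $\eta=Y-m_{\rm add}(X)=\varepsilon+r(X)$ satisfies $E(\eta\mid X_j)=0$ for all $j$. We estimate $m_1$ under the loss $\|\widehat m_1-m_1\|^2$, where $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. With $p_1$ the density of $X_1$, define

$$D^+=E\,\frac{\sigma^2(X)+r(X)^2}{p_1(X_1)^2},\qquad D^-=E\,\frac{\sigma^2(X)}{p_1(X_1)^2}.\tag{1.2}$$

Our main result concerns a Sobolev ball of integer order $\beta$ for $m_1$. Suppose that the conditional density of $(X_2,\dots,X_d)$ given $X_1=u$ is known to have smoothness $\gamma$ in $u$. Under the assumptions of Section 5.1, the local minimax risk is Pinsker's expression with noise level $D^+/n$ if $\gamma<\beta$, and with noise level $D^-/n$ if $\gamma\ge\beta$. The threshold does not involve $d$. The usual oracle pays $D^+$ in both cases, whatever smoother and bandwidth selector it uses. For smooth designs it can therefore be beaten, by a factor that may be arbitrarily large. For small noise the same effect changes the rate of convergence, and we find the minimax rate.

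The reason for the threshold is that $m_1$ depends on the design. Multiplying $p$ by $1+f(x_1)r(x)$, with $f$ small and rapidly oscillating, leaves $m$ unchanged and moves $m_1$ by about $fE(r^2\mid X_1)$. If such changes are allowed, the unknown design is a source of error. If smoothness rules them out, the rapid oscillations of local averages of $r(X^i)$ are sampling noise, and they can be subtracted.

Several ingredients have precedents. That model error acts as noise under a random design is a theme of Buja et al. [2]. For finite-dimensional parameters this noise can be reduced with unlabeled data [3, 21]; we use none. Covariate adjustment that relies on a smooth covariate distribution is used in regression discontinuity designs [15]. Our centering step is a local form of marginal integration [12], and resmoothing an undersmoothed additive fit follows [9]. Rotation of subsamples and hold-out selection are standard. The local minimax formulation follows Golubev [7], and the use of the van Trees inequality for Pinsker's bound follows [1].

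Our results are asymptotic. Our selector is not that of [14], and we do not decide the conjecture for that particular criterion. Section 2 defines the estimate and its bandwidth selector. Section 3 gives the exact risk, and Section 4 the rates for small noise. Section 5 contains the assumptions and proofs.

**2. The corrected estimate and its bandwidth selector.** Fix an integer $\ell\ge1$, an upper bound for the smoothness orders. Divide $[0,1]$ into $k=\lfloor n^{1/2}\rfloor$ equal *cells*, and let $H=\{1,1/2,\dots,1/k\}$. We write $[y]$ for $y$ truncated at $\pm\log n$. Empty averages and nonunique fits are set to zero. The letter $S$ denotes a subset of $\{1,\dots,d\}$ that contains 1, and $X_S=(X_j)_{j\in S}$.

Split the sample into parts $I_1,\dots,I_4$ of size $N=\lfloor(n-n/\log n)/4\rfloor$ and a remaining part $I_0$. Let $\widetilde m^\nu=\sum_j\widetilde m^\nu_j$ be the least squares fit on $I_\nu$ by additive functions whose components are constant on cells, normed as in (1.1). This is the backfitting solution for regressogram smoothers. We carry out three steps for each $\nu=1,\dots,4$, counting the four parts cyclically.

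*Step* 1. Form a pilot estimate $\widehat g$ of one of the following types, using the same type for all $\nu$.

(a) $\widehat g=0$.

(b) For some $S\ne\{1\}$, $\widehat g$ is the truncated regressogram of $Y^i-[\widetilde m^{\nu+1}(X^i)]$ on $X_S^i$, $i\in I_{\nu+2}$, with cubes of side $1/\lceil\log n\rceil$.

(c) $\widehat g=[m^*-[\widetilde m^{\nu+1}]]$, where $m^*$ is the following local interpolant of the data in $I_{\nu+2}$.

Fix small disjoint balls in the unit cube such that interpolation by polynomials of degree at most $\ell$, at one arbitrary point of each ball, is unique and has uniformly bounded Lagrange polynomials. Call a dyadic cube *filled* if each of its rescaled balls contains a design point. Among the filled cubes of side at least $n^{-1/d}$ that contain $x$, take the smallest. Interpolate the responses at the first design point in each ball, and let $m^*(x)$ be the value at $x$. If there is no such cube, put $m^*(x)=0$.

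*Step* 2. Choose $b\in H$. For each $u$, fit a polynomial of degree at most $\ell$ by least squares to the pairs

$$\big(X_1^i,\ \widehat g(u,X_2^i,\dots,X_d^i)\big),\qquad i\in I_{\nu+3},\quad|X_1^i-u|\le b .$$

Let $\widehat c(u)$ be its truncated value at $u$, and put $\widehat r^{\,\nu}(x)=\widehat g(x)-\widehat c(x_1)$. The first argument of $\widehat g$ is held at $u$, so this step needs no smoothness of $\widehat g$.

*Step* 3. On each cell, subtract from $\widetilde m_1^\nu$ the average of $\widehat r^{\,\nu}(X^i)$ over the $i\in I_\nu$ with $X^i_1$ in that cell.

Let $\check m$ be the mean of the four resulting functions. It remains to smooth it. For $h\in H$ and $\beta\in\{1,\dots,\ell\}$, let $K$ be the operator on $L^2[0,1]$ that multiplies the Fourier coefficient of frequency $t\in\mathbb Z$ by Pinsker's weight

$$\lambda_t=(1-|2\pi th|^\beta)_+ .$$

In the spirit of [5], let $\mathcal T$ be the span of the polynomials of degree at most $\ell$ and the trigonometric polynomials of degree at most $\log n$. Let $Q$ be the orthogonal projection onto $(I-K)\mathcal T$, and put $A=K+Q(I-K)$. The *candidate* is $[A\check m]$.

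Let $\mathcal F$ be the set of candidates for all pilots and all $b,h,\beta$. Our estimate is

$$\widehat m_1=\mathop{\rm arg\,min}_{f\in\mathcal F}\|f-\widetilde m_1^0\|^2.\tag{2.1}$$

The criterion uses an uncorrected fit. It is therefore valid whether or not the design is smooth.

THEOREM 2.1. *Under* (A1)–(A3) *there is a constant $C$ such that, with probability at least $1-Cn^{-2}$,*

$$\|\widehat m_1-m_1\|\le\min_{f\in\mathcal F}\|f-m_1\|+C(\log n)^Cn^{-1/2}.$$

**3. The exact minimax risk.** Let $q_S(u,z)$ be the conditional density of $X_{S\setminus\{1\}}$ at $z$, given $X_1=u$. Put $q_{\{1\}}=1$ and $q=q_{\{1,\dots,d\}}$. We write $|q|_\gamma=\sup_z\|q(\cdot,z)\|_{C^\gamma}$. Here the Hölder norm of an integer order $\gamma\ge1$ requires a Lipschitz derivative of order $\gamma-1$, and order zero means the supremum norm. Define

$$r_S=E\{r(X)\mid X_S\},\qquad D_S=E\,\frac{\sigma^2(X)+(r-r_S)^2}{p_1(X_1)^2}.$$

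Thus $D_{\{1\}}=D^+$ and $D_{\{1,\dots,d\}}=D^-$.

Fix an integer $1\le\beta\le\ell$, a radius $L>0$ and a distribution $P^0$, whose characteristics carry the index 0. For $\gamma\ge0$, let $\mathcal V_\gamma(\delta)$ be the set of distributions that satisfy (A1)–(A3) and

$$\|(m_1-m_1^0)^{(\beta)}\|^2\le L,\qquad \max\big\{\|p-p^0\|_\infty,\ \|m-m^0\|_\infty,\ \|\sigma^2-\sigma_0^2\|_\infty,\ |q-q^0|_\gamma\big\}\le\delta .$$

We also allow some covariates to depend on $X_1$ more smoothly than others. For $0\le\gamma<\beta$ put

$$\mathcal U_S(\delta)=\{P\in\mathcal V_\gamma(\delta):|q_S-q_S^0|_\beta\le\delta\}.$$

Finally, let

$$\alpha=\frac{2\beta}{2\beta+1},\qquad\Gamma=\{(2\beta+1)L\}^{1-\alpha}\Big\{\frac{\beta}{\pi(\beta+1)}\Big\}^{\alpha}.$$

THEOREM 3.1. *Suppose that $P^0$ satisfies* (A4) *and* (A5)*. For every $S$ and every $0\le\gamma<\beta$,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{\bar m}\sup_{P\in\mathcal U_S(\delta)}n^\alpha E\|\bar m-m_1\|^2=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal U_S(\delta)}n^\alpha E\|\widehat m_1-m_1\|^2=\Gamma\,D_S(P^0)^\alpha .$$

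*The infimum runs over all estimates. The upper bound does not need* (A5)*. The lower bound holds even if the law of $X_S$, the conditional law of $\varepsilon$ and $m_2,\dots,m_d$ are known. If $\sigma_0$ is constant, it holds even if $m-m^0$ is also known to be additive.*

Thus the part of the remainder that can be removed is exactly the part explained by the covariates that depend smoothly on $X_1$. By the last assertion, complete knowledge of the interactions is no substitute for a smooth design. The estimate $\widehat m_1$ does not depend on $P^0,S,\beta,\gamma$ or $L$.

COROLLARY 3.2. *Under* (A4) *and* (A5)*, the two limits in Theorem* 3.1*, taken over $\mathcal V_\gamma(\delta)$, equal $\Gamma D^+(P^0)^\alpha$ if $\gamma<\beta$ and $\Gamma D^-(P^0)^\alpha$ if $\gamma\ge\beta$.*

For constant $\sigma_0$, the second value is Pinsker's constant for a statistician who is told $m_2,\dots,m_d$ and the whole function $r$. The usual assumptions for smooth backfitting give the components two derivatives and the design one [14]. They thus fall on the costly side, one derivative short of the threshold.

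The usual oracle observes

$$(X_1^i,Z^i),\qquad Z^i=Y^i-\sum_{j\ge2}m_j(X_j^i),\qquad i=1,\dots,n.\tag{3.1}$$

THEOREM 3.3. *Assume* (A4) *and* (A5)*. For all $\gamma\ge0$ and $\delta>0$, every sequence of estimates $\bar m$ computed from* (3.1) *satisfies*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal V_\gamma(\delta),\ p=p^0}n^\alpha E\|\bar m-m_1\|^2\ge\Gamma D^+(P^0)^\alpha .$$

The bound extends to any estimate whose mean squared distance from such an $\bar m$ is $o(n^{-\alpha})$, uniformly over the class. Hence, when $\gamma\ge\beta$ and $r^0\ne0$, equivalence to the oracle implies inefficiency, and no bandwidth rule applied to (3.1) repairs it. For a uniform $X_1$ and constant $\sigma_0$, the maximal risk of $\widehat m_1$ is asymptotically at most

$$\big\{\sigma_0^2/(\sigma_0^2+E_0\,r^0(X)^2)\big\}^{\alpha}$$

times that of the oracle.

The gain is not an effect of shrinking neighborhoods.

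THEOREM 3.4. *Let $\mathcal P$ be a class of distributions that satisfy* (A1)–(A3)*, $\|m_1^{(\beta)}\|^2\le L$ and $|q|_\gamma\le B$ for a fixed $\gamma>\beta$. Suppose that the functions $m$ and $p_1$ form equicontinuous families. Then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\big\{n^\alpha E\|\widehat m_1-m_1\|^2-\Gamma D^-(P)^\alpha\big\}\le0 .$$

**4. Minimax rates for small noise.** When an additive model summarizes a computer code or a fitted prediction rule, the remainder may be the only source of error. Then $D^-=0$, and the rate itself is in question.

Fix $B\ge2$, an integer $1\le\beta\le\ell$, and numbers $0<s\le\beta$ and $0<\gamma\le\ell$. Let $\mathcal P_\sigma$ consist of the distributions that satisfy (A1)–(A3), have $N(0,\sigma^2)$ errors independent of $X$, and obey

$$\|m_1^{(\beta)}\|\le B,\qquad\|m\|_{C^s([0,1]^d)}\le B,\qquad|q|_\gamma\le B .$$

THEOREM 4.1. *Let $\bar\gamma=\max(\beta,\gamma)$. Uniformly for $0\le\sigma\le1$,*

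$$\inf_{\bar m}\sup_{P\in\mathcal P_\sigma}E\|\bar m-m_1\|^2\asymp\sup_{P\in\mathcal P_\sigma}E\|\widehat m_1-m_1\|^2\asymp\Big(\frac{\sigma^2+n^{-2s/d}}{n}\Big)^{2\beta/(2\beta+1)}+n^{-2\bar\gamma/(2\bar\gamma+1)} .$$

*The second term is a lower bound even if $m$ is known.*

The three sources of error are the noise, the part of $m$ that $n$ points cannot resolve, and the unknown design. If $\gamma\le\beta$, Stone's rate $n^{-\alpha}$ cannot be improved even for a known function. If $\gamma>\beta$ and $\sigma=0$, it is improved by a power of $n$ in every dimension. For example, with $\beta=s=2$, $\gamma=4$ and $d\le36$, the noiseless rate is $n^{-8/9}$ instead of $n^{-4/5}$.

## 5. Assumptions, auxiliary results and proofs.

5.1. *Assumptions.* The first three conditions involve a fixed constant $B$, which the estimate does not use. The last two concern the center $P^0$ only.

(A1) $B^{-1}\le p\le B$ on $[0,1]^d$.

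(A2) $|m|\le B$ and $E\{\exp(\varepsilon^2/B^2)\mid X\}\le2$.

(A3) Each $m_j$ is absolutely continuous, with $\|m_j'\|\le B$.

(A4) $P^0$ satisfies (A1)–(A3) with a constant $B_0<B-L^{1/2}$. The function $m_1^0$ has a square integrable weak derivative of order $\beta$. The function $q^0$ and its first $\beta$ partial derivatives in $u$ are continuous on $[0,1]^d$.

(A5) Under $P^0$ the error is conditionally normal given $X$, and $\inf\sigma_0>0$.

5.2. *Auxiliary results.* Constants $C$ may change from line to line and are uniform over the class under consideration. We write $\tau_n$ for any factor $C(\log n)^C$. An event holds *with high probability* if its complement has probability $O(n^{-a})$, where $a$ can be made arbitrarily large by increasing the constants. Polynomially many such events may be intersected. We take $n$ large throughout.

LEMMA 5.1. *Assume* (A1)*. For additive $a=\sum a_j$, normed as in* (1.1)*, we have $Ea(X)^2\asymp\sum\|a_j\|^2$. Moreover,*

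$$\|\Pi y\|\le C\sum_j\|E(y\mid X_j)\|,\qquad\sum_j\|(\Pi y)_j\|_\infty\le C\|y\|_\infty .$$

PROOF. The $a_j$ are orthogonal for Lebesgue measure, which gives the first claim. For $a=\Pi y$ we have $Ea^2=\sum_jE\{a_jE(y\mid X_j)\}$, which gives the second. The third follows from $a_j=E(y\mid X_j)-\sum_{l\ne j}E(a_l\mid X_j)$ and $|E(a_l\mid X_j)|\le C\|a_l\|$. □

In particular, $m_j$, $r$ and $r_S$ are uniformly bounded. If $u$ lies in the cell $J$, put $\kappa_u=\mathbf 1_J/P(X_1\in J)$ and $\bar p_1(u)=kP(X_1\in J)$. For a function $y$ of $(X,Y)$, define the random function

$$T_\nu y=|I_\nu|^{-1}\sum_{i\in I_\nu}y(X^i,Y^i)\,\kappa_{X_1^i}.$$

The next lemma is a counterpart, without additivity, of the stochastic expansions in [14].

LEMMA 5.2. *Under* (A1)–(A3)*, with high probability and for $\nu=0,\dots,4$,*

$$\|\widetilde m_1^\nu-m_1-T_\nu\eta\|\le\tau_nn^{-1/2},\qquad\|\widetilde m^\nu-m_{\rm add}\|\le\tau_nn^{-1/4}.$$

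PROOF. Let $\mathbb P$ denote the average over $I_\nu$, and let $\mathcal A$ be the space of additive step functions. Each $a\in\mathcal A$ satisfies $\|a\|_\infty\le Ck^{1/2}\|a\|$ and $E\eta a=0$. For fixed $a\in\mathcal A$, Bernstein's inequality therefore gives, with high probability,

$$|\mathbb P(\eta a)|\le\tau_nn^{-1/2}\|a\|.\tag{5.1}$$

Let $\Phi$ be the vector of an orthonormal basis of $\mathcal A$ in $L^2(p)$. Its dimension and $\sup|\Phi|^2$ are $O(k)$. Put $G=\mathbb P(\Phi\Phi^\top)$. The matrix Bernstein inequality [18] gives

$$P(\|G-I\|_{\rm op}>t)\le Ck\exp\{-|I_\nu|t^2/(Ck)\},\qquad 0<t\le1.$$

Together with (5.1), this shows that $\|G-I\|_{\rm op}$ and $|\mathbb P(\Phi\eta)|$ are at most $\tau_nn^{-1/4}$ with high probability.

Let $a^*\in\mathcal A$ be formed by the cell averages of the $m_j$, and put $\rho=m_{\rm add}-a^*$. This function is bounded, and $\|\rho\|\le C/k$ by (A3). Hence $\mathbb P\rho^2\le\tau_n/n$ with high probability. Now

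$$\widetilde m^\nu-a^*=\Phi^\top G^{-1}\mathbb P\{\Phi(\eta+\rho)\},\qquad|\mathbb P(\Phi\rho)|^2\le\|G\|_{\rm op}\,\mathbb P\rho^2 .$$

So $\widetilde m^\nu-m_{\rm add}$ is within $\tau_nn^{-1/2}$ of $\zeta=\Phi^\top\mathbb P(\Phi\eta)$. This proves the second claim.

With the sample held fixed, $E(\zeta a)=\mathbb P(\eta a)$ for all $a\in\mathcal A$. Taking $a=\mathbf 1_J(x_1)$ gives

$$\zeta_1=T_\nu\eta-E(\zeta_2+\cdots+\zeta_d\mid X_1\in J)\qquad\text{on }J .$$

The last term is a nonrandom linear functional of norm at most $C$, evaluated at $\zeta$. It therefore equals $\mathbb P(\eta a_J)$ for a nonrandom $a_J\in\mathcal A$ with $\|a_J\|\le C$. Now apply (5.1) and Lemma 5.1. □

Let $e_S(b)$ be a number with the following property. For each $u$, the function $q_S(t,z)$ is within $e_S(b)$ of a polynomial in $t$ of degree at most $\ell$, with coefficients measurable in $z$, for all $z$ and all $|t-u|\le b$. By Taylor's formula we may take $e_S(b)=C|q_S|_\gamma b^\gamma$ if $\gamma\le\ell+1$.

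LEMMA 5.3. *Assume* (A1)*. Condition on a pilot $\widehat g$ that depends on $x_S$ only, and put $c(u)=\int\widehat g(u,z)q_S(u,z)\,dz$. Then*

$$E\|\widehat c-c\|^2\le C\|\widehat g\|^2\{e_S(b)^2+(nb)^{-1}\}+Cn^{-2}.$$

PROOF. Fix $u$. The Gram matrix of the local fit, written in powers of $(X_1^i-u)/b$ and divided by $Nb$, has an expectation with eigenvalues in $[C^{-1},C]$. Since $Nb\ge n^{1/2}/C$, the matrix itself has this property with high probability. On this event, which depends only on the $X_1^i$, the weights $W_i$ of the fit reproduce polynomials of degree at most $\ell$ and satisfy $\sum|W_i|\le C$ and $\sum W_i^2\le C/(nb)$.

Given $X^i_1=t$, the response in Step 2 has mean $\int\widehat g(u,z)q_S(t,z)\,dz$ and second moment at most $C\int\widehat g(u,z)^2dz$. The conditional bias is thus at most $Ce_S(b)\int|\widehat g(u,z)|\,dz$, and the conditional variance is at most $C(nb)^{-1}\int\widehat g(u,z)^2dz$. Truncation does not increase the error and controls the exceptional event. Integrate over $u$. □

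We write $\|\cdot\|_*=(E\|\cdot\|^2)^{1/2}$ and $\bar D_S=E\{(\eta-r_S)^2/\bar p_1(X_1)^2\}$. Pilots of type (a) and (c) are assigned the sets $S=\{1\}$ and $S=\{1,\dots,d\}$, respectively.

LEMMA 5.4. *Assume* (A1)–(A3)*. Fix a pilot type and $b,h,\beta$, and suppose that $m_1^{(\beta)}\in L^2$. Let $L_n$ be the squared norm of the part of $m_1^{(\beta)}$ with frequencies $|t|>\log n$, and let $\Delta=E\|\widehat g-r_S\|^2$. The corresponding candidate $f$ satisfies*

$$\begin{aligned}\|f-m_1\|_*\le{}&\Big\{L_nh^{2\beta}+\frac{\bar D_S}{4N}\sum_t\lambda_t^2\Big\}^{1/2}\\&+C\Big\{\frac{\Delta}{nh}+(1+\Delta)\Big(e_S(b)^2+\frac1{nb}\Big)\Big\}^{1/2}+\tau_nn^{-1/2}.\end{aligned}\tag{5.2}$$

*For type* (a) *the middle term is absent.*

PROOF. We begin with the bias. Since $I-A=(I-Q)(I-K)$,

$$\|(I-A)m_1\|=\min_{y\in\mathcal T}\|(I-K)(m_1-y)\|.$$

Subtract from $m_1$ a polynomial of degree at most $\beta$ so that the derivatives of orders $0,\dots,\beta-1$ agree at 0 and 1. This changes $m_1^{(\beta)}$ by a constant. Then remove the frequencies $|t|\le\log n$. As $1-\lambda_t\le|2\pi th|^\beta$, we obtain $\|(I-A)m_1\|^2\le L_nh^{2\beta}$.

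The Fourier coefficients of $\kappa_u$ are bounded by $1/\bar p_1(u)$. Also $\|\kappa_u\|^2\le Ck$, and $E\langle\phi,\kappa_{X_1}\rangle^2\le C\|\phi\|^2$ for all $\phi\in L^2$. The operator $A-K$ has norm at most one and rank $O(\log n)$. Consequently, for fixed $y$ with $E(y^2\mid X)\le\tau_n$,

$$\begin{gathered}\|ET_\nu y\|\le C\|E(y\mid X_1)\|,\qquad\|T_\nu y-ET_\nu y\|_*\le\tau_nn^{-1/4},\\ \|A(T_\nu y-ET_\nu y)\|_*\le\Big\{\frac1NE\frac{y^2}{\bar p_1(X_1)^2}\sum_t\lambda_t^2\Big\}^{1/2}+\tau_nn^{-1/2}.\end{gathered}\tag{5.3}$$

For the mean of $T_1y,\dots,T_4y$ the same holds with $4N$ in place of $N$.

With high probability all empirical cell frequencies have relative error at most $\tau_nn^{-1/4}$. Lemma 5.2 then gives

$$\check m-m_1=\tfrac14\sum_\nu T_\nu(\eta-r_S)+\tfrac14\sum_\nu T_\nu(r_S-\widehat r^{\,\nu})+R,$$

where $\|R\|\le\tau_nn^{-1/2}+\tau_nn^{-1/4}\sum_\nu\|T_\nu\widehat r^{\,\nu}\|$. The first sum has mean zero. After smoothing, it and the bias yield the first term of (5.2).

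For the other terms apply (5.3) conditionally on the data outside $I_\nu$. Since $E(r_S\mid X_1)=0$, we have

$$E(\widehat r^{\,\nu}\mid X_1)=c-\widehat c,\qquad\|\widehat r^{\,\nu}-r_S\|\le C\|\widehat g-r_S\|+\|\widehat c-c\|.$$

Lemma 5.3, $\sum\lambda_t^2\le C/h$ and $nh\ge1$ give the remaining terms of (5.2). For type (a), both $\widehat r^{\,\nu}$ and $r_S$ vanish. The final truncation does not increase the error and makes the exceptional event negligible. □

For $D>0$ put

$$h(D)=\Big\{\frac{\beta D}{\pi(\beta+1)(2\beta+1)Ln}\Big\}^{1/(2\beta+1)}.$$

Riemann sums show that, for $h\sim h(D)$,

$$\frac Dn\sum_t\lambda_t(1-\lambda_t)\sim Lh^{2\beta},\qquad Lh^{2\beta}+\frac Dn\sum_t\lambda_t^2\sim\frac Dn\sum_t\lambda_t\sim\Gamma(D/n)^\alpha.\tag{5.4}$$

5.3. *Proofs.*

PROOF OF THEOREM 2.1. Condition on the data outside $I_0$. There are $O(n)$ candidates. For each pair $f,f'$, apply (5.1) to $a(x)=\langle f-f',\kappa_{x_1}\rangle$. With Lemma 5.2 this gives, with high probability and for all pairs,

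$$|\langle f-f',\widetilde m_1^0-m_1\rangle|\le\tau_nn^{-1/2}\|f-f'\|.$$

By (2.1), for every $f\in\mathcal F$,

$$\begin{aligned}\|\widehat m_1-m_1\|^2-\|f-m_1\|^2&\le2\langle\widehat m_1-f,\widetilde m_1^0-m_1\rangle\\&\le\tau_nn^{-1/2}\big(\|\widehat m_1-m_1\|+\|f-m_1\|\big).\end{aligned}$$

This proves the claim. □

The candidates are bounded by $\log n$. Hence (5.2) also holds for $\widehat m_1$, with any choice of tuning parameters on the right-hand side, even one that depends on $P$.

PROOF OF THEOREM 3.1, UPPER BOUND. All bounds below are uniform on $\mathcal U_S(\delta)$. We have

$$r-r^0=(I-\Pi)(m-m^0)-\Pi\{r^0(1-p^0/p)\}.$$

By Lemma 5.1, $\|r-r^0\|_\infty+\|r_S-r_S^0\|_\infty\le C\delta$. The cell averages of $p_1^0$ converge to $p_1^0$ in $L^1$, so $\bar D_S\le D_S(P^0)+C\delta+o(1)$. Since $m_1^0$ is fixed, $L_n\le L+o(1)$. Take $h\sim h(D_S(P^0))$. If $D_S(P^0)=0$, replace it here by an arbitrarily small positive number. For $S=\{1\}$, pilot (a) and (5.4) finish the proof.

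Otherwise use pilot (b). The number of its cubes is at most $\tau_n$. Its mean squared distance from the conditional expectation of $Y-[\widetilde m^{\nu+1}(X)]$ given the cube is therefore $o(1)$. By Lemma 5.2, the latter is within $o(1)$ in mean square of the $L^2(p)$ projection of $r_S$ onto the functions constant on cubes. These functions approximate the fixed function $r_S^0$ in $L^2$. Thus $\Delta\le C\delta^2+o(1)$.

Expand $q_S^0$ to degree $\beta$ and $q_S-q_S^0$ to degree $\beta-1$. By (A4) we may take $e_S(b)=\{C\delta+o(1)\}b^\beta$ as $b\to0$. With $b\sim\delta^{-1/(2\beta)}h$ and $\delta\le1$, the square of the middle term of (5.2) is at most $\{C\delta^{1/(2\beta)}+o(1)\}n^{-\alpha}$. Apply (5.4) and let $\delta\downarrow0$. □

PROOF OF THEOREM 3.1, LOWER BOUND. Fix $\delta>0$ and a small $\epsilon>0$. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, but $C$ does not.

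*The direction of perturbation.* Put $v(u)=E_0\{\sigma_0^2+(r^0-r_S^0)^2\mid X_1=u\}$. This function is bounded away from zero and infinity, and $D_S(P^0)=\int v/p_1^0$. Choose polynomials $\omega(u)$ and $g^*(x)$ that approximate $(v/p_1^0)^{1/2}$ and $(r^0-r_S^0)/v$ in $L^2$, subject to $C^{-1}\le\omega\le C$ and $|g^*|\le C$. Define

$$g=g^*-E_0(g^*\mid X_S),\qquad w=\frac{\sigma_0^2}v+1-E_0\Big(\frac{\sigma_0^2}v+gr^0\Bigm|X_1\Big),$$

$$\iota(u)=\omega(u)^2p_1^0(u)\,E_0(g^2+w^2/\sigma_0^2\mid X_1=u).$$

Then

$$E_0(g\mid X_S)=0,\qquad E_0(1-w-gr^0\mid X_1)=0.\tag{5.5}$$

If the approximations were exact, we would have $w=\sigma_0^2/v$ and $\iota=1$. By bounded convergence we can therefore arrange that $\Omega=\int\omega^2$ is within $\epsilon$ of $D_S(P^0)$ and that $\int|\iota-1|\le\epsilon$.

*The prior.* Take $h=h((1+\epsilon)\Omega)$ and $\mathcal N=\{t\in\mathbb Z:\epsilon\le|2\pi th|<1\}$. For $t>0$ let $\varphi_t(u)=\sqrt2\cos2\pi tu$ and $\varphi_{-t}(u)=\sqrt2\sin2\pi tu$. Put

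$$F=\sum_{t\in\mathcal N}\theta_t\varphi_t,\qquad f=\omega F,\qquad\theta_t=s_t\xi_t,\qquad s_t^2=\frac{\lambda_t}{n(1-\lambda_t)}.$$

The $\xi_t$ are independent with a common smooth, compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon$. On the whole support of the prior,

$$\|f\|_\infty=O(h^{-1}n^{-1/2})=o(1),\qquad\|f\|^2=O(n^{-\alpha}).\tag{5.6}$$

*The submodel.* Let $P_\theta$ have conditional error law $N(0,\sigma_0^2(x))$ and

$$p_\theta=p^0(1+fg),\qquad m_\theta=m^0+f+fw-a_\theta,\qquad a_\theta=\Pi_\theta(r^0+fw),$$

where $f=f(x_1)$ and $\Pi_\theta$ is the additive projection for $p_\theta$. By (5.5), $p_\theta$ is a density and the law of $X_S$ is unchanged. By construction, $\Pi_\theta m_\theta=m^0_{\rm add}+f$. So the first component is $m_1^0+f$, and the others are unchanged.

The function $a_\theta$ solves

$$a_\theta+\Pi_0(fg\,a_\theta)=\Pi_0\{fgr^0+(1+fg)fw\}.\tag{5.7}$$

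By Lemma 5.1 and (5.6), the Neumann series for this equation converges in the supremum norm. Hence $a_\theta$ is smooth in $\theta$, and $\|a_\theta\|_\infty=o(1)$.

*The prior concentrates on $\mathcal U_S(\delta)$.* Leibniz's rule gives $\|f^{(\beta)}-\omega F^{(\beta)}\|=O(h)$. By (5.4),

$$E\|\omega F^{(\beta)}\|^2=\frac{\Omega}{nh^{2\beta}}\sum_{t\in\mathcal N}\lambda_t(1-\lambda_t)\le\frac L{1+\epsilon}+o(1).$$

This squared norm is a quadratic form in $O(1/h)$ variables $\xi_t$, with a matrix of operator norm $O(h)$. Its variance is thus $O(h)$, and $\|f^{(\beta)}\|^2\le L$ with probability tending to one.

Hoeffding's inequality on a grid gives $\|F\|_\infty=O_p(h^\beta\sqrt{\log n})$. Since $F$ is a trigonometric polynomial of degree $O(1/h)$, we have $\|F\|_{C^\gamma}=O_p(h^{\beta-\gamma}\sqrt{\log n})=o_p(1)$. This is where $\gamma<\beta$ is used. By (A4), $q^0g$ has bounded derivatives in $u$ up to order $\beta$. Hence $|q_\theta-q^0|_\gamma=|fq^0g|_\gamma=o_p(1)$. The remaining conditions follow from (5.6) and $B_0+L^{1/2}<B$, since $\|f'\|=o(1)$ when $\beta\ge2$.

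*The information.* A dot denotes the derivative in a fixed direction of $\theta$. Differentiating (5.7) gives, uniformly in $\theta$ and in the direction,

$$\big\|\dot m_\theta-\dot fw-\Pi_0\{\dot f(1-w-gr^0)\}\big\|=o(\|\dot F\|).$$

The conditional expectation of $\dot f(1-w-gr^0)$ given $X_1$ vanishes by (5.5). Given $X_j$ with $j\ge2$, it is the image of $\dot F$ under a fixed integral operator with bounded kernel. Such an operator is compact, and the smallest frequency in $\mathcal N$ tends to infinity. By Lemma 5.1 the projection term is therefore $o(\|\dot F\|)$. The Fisher information of one observation in this direction is

$$E_\theta\Big\{\frac{\dot f^2g^2}{(1+fg)^2}+\frac{\dot m_\theta^2}{\sigma_0^2}\Big\}=\int\dot F^2\iota+o(\|\dot F\|^2).\tag{5.8}$$

*The Bayes risk.* Let $\bar f$ be any estimate of $f$. By (5.6) we may project it onto a ball of squared radius $O(n^{-\alpha})$ without increasing the loss. Put $\bar F=\bar f/\omega$ and $\Lambda=\sum_{\mathcal N}\lambda_t$.

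For $u\in[0,1]$, let $V_u$ be the derivative of the logarithm of the joint density of $\theta$ and the data in the direction $(\lambda_t\varphi_t(u))_{t\in\mathcal N}$. In this direction, $\dot F(y)=\sum_{\mathcal N}\lambda_t\cos2\pi t(u-y)$. Integration by parts, as in the van Trees inequality [6], gives

$$E[\{\bar F(u)-F(u)\}V_u]=\Lambda\qquad\text{for almost all }u .$$

Moreover, $EV_u^2$ is the sum of the expected information of the sample and the information of the prior. The integral of $\dot F(y)^2$ over either $u$ or $y$ equals $\sum_{\mathcal N}\lambda_t^2$. So (5.8) yields

$$\begin{aligned}\int\omega(u)^2EV_u^2\,du&\le n\{\Omega+C\epsilon+o(1)\}\sum_{\mathcal N}\lambda_t^2+(1+\epsilon)\,n\Omega\sum_{\mathcal N}\lambda_t(1-\lambda_t)\\&\le n\Lambda\{\Omega+C\epsilon+o(1)\}.\end{aligned}$$

By the Cauchy–Schwarz inequality and (5.4),

$$E\|\bar f-f\|^2\ge\frac{\Omega^2\Lambda}{n\{\Omega+C\epsilon+o(1)\}}\ge\{1-C\epsilon-o(1)\}\,\Gamma\{D_S(P^0)/n\}^\alpha.\tag{5.9}$$

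The loss is $O(n^{-\alpha})$ everywhere. Parameters outside $\mathcal U_S(\delta)$ thus contribute $o(n^{-\alpha})$ to the Bayes risk. Letting $\epsilon\downarrow0$ proves the bound. If $\sigma_0$ is constant, then $w$ depends on $x_1$ only and $m_\theta-m^0$ is additive. □

PROOF OF COROLLARY 3.2. For $\gamma<\beta$ take $S=\{1\}$. For $\gamma\ge\beta$ take $S=\{1,\dots,d\}$. The upper bound then applies because $|\cdot|_\beta\le C|\cdot|_\gamma$, and the lower bound applies because its submodel has $p_\theta=p^0$. □

PROOF OF THEOREM 3.3. Use the preceding submodel with $S=\{1\}$. We restore the design without changing the law of the oracle sample. Let $\pi_\theta(x,e)$ be the density of $(X,\eta)$ under $P_\theta$, and let $\psi$ be the uniform density on $[-1,1]$. Put

$$\pi_\theta'(x,e)=\pi_\theta(x,e)+\{p^0(x)-p_\theta(x)\}\psi(e).$$

By (A5), $\pi_\theta$ is bounded away from zero for $|e|\le1$. So $\pi'_\theta$ is a density for large $n$, and its $X$-marginal is $p^0$. Since $p^0-p_\theta$ integrates to zero over $(x_2,\dots,x_d)$, the law of $(X_1,\eta)$ is the same under both densities. Since $\psi$ has mean zero, $\eta$ remains orthogonal to all additive functions.

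Let $P_\theta'$ be the law of $(X,\ m^0_{\rm add}(X)+f(X_1)+\eta)$ under $\pi_\theta'$. It has the same additive components as $P_\theta$, and (3.1) has the same law under both. Its regression and variance functions converge uniformly to $m^0$ and $\sigma_0^2$. The conditional exponential moment in (A2) converges uniformly to its value under $P^0$, which is at most $2^{B_0^2/B^2}<2$. Thus $P_\theta'\in\mathcal V_\gamma(\delta)$ with prior probability tending to one.

Under $P_\theta$, the sample (3.1) is a fixed function of the data, because $m_j=m_j^0$ for $j\ge2$. Hence (5.9) applies to $\bar m-m_1^0$, and we conclude as before. □

PROOF OF THEOREM 3.4. We may assume that $\gamma\le\beta+1$. By (A3), the functions $r=m-m_{\rm add}$ are equicontinuous. For pilot (b) with $S=\{1,\dots,d\}$, the argument for the upper bound of Theorem 3.1 gives $\Delta=o(1)$ and $\bar D_S=D^-+o(1)$, uniformly. Also $L_n\le L$. Take $h\sim h(D^-+\epsilon)$ and $b\asymp n^{-1/(2\gamma+1)}$. The middle term of (5.2) is then $o(n^{-\alpha/2})$. Apply (5.4) and let $\epsilon\downarrow0$. □

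PROOF OF THEOREM 4.1, UPPER BOUND. If $\gamma\le\beta$, use (5.2) with pilot (a) and $h\asymp n^{-1/(2\beta+1)}$.

Let $\gamma>\beta$, and use pilot (c). A given dyadic cube of side $t$ fails to be filled with probability at most $C\exp(-nt^d/C)$. On a filled cube, the interpolant has conditional mean squared error at most $C(t^{2s}+\sigma^2)$. Summing over the dyadic sides $t\ge n^{-1/d}$ gives

$$E\|m^*-m\|^2\le C\mu,\qquad\mu=\sigma^2+n^{-2s/d}.$$

(For noiseless recovery from random points, compare [11].) By Lemma 5.2, $\Delta\le C\mu+\tau_nn^{-1/2}$. Also $\bar D_S\le C\sigma^2$. Choose

$$b\asymp n^{-1/(2\gamma+1)},\qquad h\asymp\max\{(\mu/n)^{1/(2\beta+1)},\,n^{-1/2}\}.$$

Then (5.2) bounds the risk by $C(\mu/n)^\alpha+Cn^{-2\gamma/(2\gamma+1)}+\tau_n/n$. The last term is negligible. □

PROOF OF THEOREM 4.1, LOWER BOUND. Divide each of $[0,1/3]$ and $[2/3,1]$ into $j$ equal intervals. On each interval place a copy $\psi_t$, rescaled in its argument, of a fixed nonzero smooth function with compact support in $(0,1)$ and integral zero. For $a\ge\beta$ and a small $c>0$, consider the functions

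$$f=cj^{-a}\sum_{t=1}^{2j}\pm\psi_t .$$

Suppose that to each $f$ there corresponds a law of the sample with $m_1=f$, or a mixture of such laws. Suppose also that, for some $M\ge1$, the squared Hellinger distance is at most $M\|f-f'\|^2$ whenever $f$ and $f'$ differ in one sign. With $j=\lceil M^{1/(2a+1)}\rceil$ and $c$ small, this distance is at most one. Assouad's lemma ([19], Theorem 2.12) then bounds the minimax risk below by a constant multiple of

$$j\,\|f-f'\|^2\asymp M^{-2a/(2a+1)}.\tag{5.10}$$

We give three constructions. All lie in $\mathcal P_\sigma$ if the constants $c_0$ and then $c$ are small enough.

*Noise.* For $\sigma>0$, take the uniform design, $m=f$ and $a=\beta$. Then $M=Cn/\sigma^2$, and (5.10) gives $(\sigma^2/n)^\alpha$.

*Design.* Let $\phi_1$ be smooth with $\int\phi_1=0$, equal to $1$ on $[0,1/3]$ and to $-1$ on $[2/3,1]$. Let $\phi_2(u)=\sqrt2\cos2\pi u$. Take $a=\bar\gamma$ and

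$$m(x)=c_0\phi_1(x_1)\phi_2(x_2),\qquad p(x)=1+c_0^{-1}f(x_1)\phi_1(x_1)\phi_2(x_2).$$

Since $f\phi_1^2=f$,

$$(m-f)p=c_0\phi_1\phi_2+f(\phi_2^2-1)-c_0^{-1}f^2\phi_1\phi_2 .$$

This integrates to zero over $x_2$. It also integrates to zero over $x_1$, because $\int\phi_1=\int f=\int f^2\phi_1=0$. Hence $m_{\rm add}=f$, although $m$ does not depend on $f$. Only the design varies, so $M=Cn$. This gives $n^{-2\bar\gamma/(2\bar\gamma+1)}$.

*Unresolved interactions.* It remains to obtain $(n^{-1-2s/d})^\alpha$. If $s\ge d/2$, this is smaller than the bound just proved. Otherwise fix $s'$ with $s<s'<d/2$, and take the uniform design and $a=\beta$.

Let $\chi$ be smooth with compact support in $(-1,2)$, equal to one on $[0,1]$, and with integral zero. For $z\in\{0,\dots,2^l-1\}^d$, let $\chi_{lz}$ be the periodization of $\prod_{i=1}^d\chi(2^lx_i-z_i)$. Choose $l_0\ge3$ with $2^{l_0d}\asymp n$, and put

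$$m=f+r,\qquad r=\sum_{l\ge l_0}a_l\sum_z\xi_{lz}\chi_{lz},\qquad a_l=c_0\,2^{-l_0s-(l-l_0)s'}.$$

The $\xi_{lz}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Level $l$ has $C^s$ norm at most $Ca_l2^{ls}$, so $\|r\|_{C^s}\le Cc_0$. Each $\chi_{lz}$ integrates to zero in every coordinate. As $d\ge2$, it follows that $m_{\rm add}=f$ for all values of the $\xi_{lz}$. We mix over these values.

Condition on the design. Let $l_i$ be the smallest $l\ge l_0$ such that no other design point is within periodic maximum distance $2^{1-l}$ of $X^i$. One function of level $l_i$ equals one at $X^i$ and vanishes at all other design points. Replacing $f$ by $f'$ therefore has the same effect on the data as shifting $n$ distinct coefficients by $(f'-f)(X_1^i)/a_{l_i}$. A shift by $t$ changes the coefficient density by at most $Ct^2$ in squared Hellinger distance. So the squared Hellinger distance between the two mixtures is at most

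$$C\sum_{i=1}^nE\{(f-f')(X_1^i)^2\,a_{l_i}^{-2}\}.$$

Now $P(l_i>l\mid X^i)\le Cn2^{-ld}$ and $2s'<d$. Hence $E(a_{l_i}^{-2}\mid X^i)\le Cn^{2s/d}$. Thus $M=Cn^{1+2s/d}$, and (5.10) gives the remaining bound. □
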